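\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\PMe}{\mathrm{PM}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}

\title{On the cost of making permutant measures compatible with the chaining of linear equivariant operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

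\begin{abstract}
Group equivariant non-expansive operators (GENEOs) are assembled into networks by operations such as chaining and convex combination. When a group acts transitively on $n$ points, every linear GENEO is known to be represented by a permutant measure of total variation at most $1$. In this paper we ask whether the measures can be selected so that these two operations are respected. We characterize the transitive groups for which this is possible with total variation at most $1$, and we show that total variation $n$ always suffices. Our main result is a lower bound: for the symmetry group of $n/5$ disjoint pentagons, and for a wide class of wreath products with a fixed block, the optimal total variation has order exactly $\sqrt n$. For disjoint $m$-gons, it stays bounded as their number grows if and only if $m\in\{3,4,6\}$. We also prove a weaker polynomial lower bound for operators on edge-weighted complete graphs. The main proof uses determinants to construct multiplicative functionals on the algebra of permutant measures.
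\end{abstract}

\section*{Introduction}

Equivariant operators are a standard way of building known symmetries into a learning system. In the framework of \cite{BFGQ}, group equivariant non-expansive operators (GENEOs) serve as components, from which networks are obtained by operations that include chaining and convex combination. It is therefore desirable to have a description of GENEOs that follows these operations.

Bocchi, Botteghi, Brasini, Frosini and Quercioli \cite{BBBFQ} described the linear GENEOs for a group $G$ acting transitively on a finite set $X$. Each of them has the form $F_\mu(\varphi)=\sum_h\varphi h^{-1}\mu(h)$, where $\mu$ is a \emph{permutant measure}, that is, a signed measure on the permutations of $X$ which is invariant under conjugation by $G$. Moreover, $\mu$ can be taken of total variation at most $1$, so that the measure certifies non-expansiveness. Using the generalized permutant measures of \cite{AFF}, Conti, Frosini and Quercioli \cite{CFQ} have recently extended this theorem to operators between different signal domains.

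These theorems treat one operator at a time, and the measure is in general not unique. Chaining of operators corresponds to convolution of measures, so the measures of the components of a network determine a measure for the whole network. However, two networks that compute the same operator may receive different measures. We call a selection of one measure for each linear GENEO \emph{coherent} if it respects chaining and convex combination. We denote by $\kappa(G)$ the least bound on the total variation that a coherent selection can achieve. The natural strengthening of the theorem in \cite{BBBFQ} would be the equality $\kappa(G)=1$.

In this paper we show that this strengthening fails by a polynomial factor. Let $G$ be transitive and $n=|X|$. We characterize the groups with $\kappa(G)=1$ (Theorem~\ref{thm:one}) and prove that $\kappa(G)\le n$ always holds (Theorem~\ref{thm:upper}). Our main result (Theorem~\ref{thm:main}) determines the order of $\kappa$ for a class of wreath products. For the symmetry group of $n/5\ge2$ disjoint pentagons it gives
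\[
\frac{\sqrt n}{1700}\le\kappa(G)\le 2\sqrt n+2,
\]
although the linear equivariant operators then form a commutative algebra of dimension four. A single projection of norm at most $\sqrt2$ is responsible: every idempotent permutant measure representing it has total variation at least of order $\sqrt n$. For operators that act separately on blocks of bounded size, this order is the worst possible. For arbitrary transitive groups we do not determine where the worst case lies between $\sqrt n$ and $n$.

We are not aware of earlier bounds for this problem. The closest results concern idempotent measures on abelian groups, which were classified by Cohen \cite{Co} and studied quantitatively by Green and Sanders \cite{GS}. In the language of Boolean functions, Ada, Fawzi and Hatami \cite{AFH} estimated the norms of the idempotent measures on $\Z_2^N$ that are invariant under permutations of the coordinates. The order $\sqrt N$ already appears there, for the first level of the cube. In our problem the measure may charge all $n!$ permutations, including those that break the blocks apart, and only its action on $\R^X$ is prescribed. We replace the characters of the abelian theory by averaged minors of permutation matrices. From that theory we borrow the principle that the transform of an idempotent, being integer-valued, is constant wherever it varies slowly.

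The paper is organized as follows. Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:upper} constructs coherent selections, and Section~\ref{sec:main} proves the main lower bound. Section~\ref{sec:blocks} gives a dichotomy between bounded cost and cost of order $\sqrt n$ for a class of blocks containing the polygons and the cube. Section~\ref{sec:quasi} treats quasirandom groups and edge-weighted graphs. Section~\ref{sec:disc} contains a short discussion.

\section{Mathematical setting}\label{sec:setting}

Let $X$ be a set with $n\ge2$ elements, $\Aut(X)$ the group of its permutations, and $G$ a transitive subgroup of $\Aut(X)$. For $h\in\Aut(X)$ and $\varphi\in\R^X$ we set $P(h)\varphi:=\varphi h^{-1}$. We identify linear operators with their matrices in the basis $\{\one_x\}_{x\in X}$, which we take to be orthonormal. The symbol $\|F\|$ denotes the operator norm induced by $\|\cdot\|_\infty$, that is, the largest absolute row sum of $F$. The symbol $\E$ denotes a uniform average.

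\subsection{Equivariant operators and permutant measures}

A linear \emph{group equivariant operator} (GEO) is a linear map $F\colon\R^X\to\R^X$ that commutes with $P(g)$ for every $g\in G$. It is a linear \emph{GENEO} if $\|F\|\le1$. The linear GEOs form an algebra $\Lin(G)$.

For each orbit $O$ of $G$ on $X\times X$, let $A_O$ be the indicator matrix of $O$ multiplied by $n/|O|$. These matrices are doubly stochastic and form a basis of $\Lin(G)$, with $\|\sum c_OA_O\|=\sum|c_O|$. In particular, all row and column sums of $F\in\Lin(G)$ have a common value $\varepsilon(F)$. We write $J:=\sum_O(|O|/n^2)A_O$ for the matrix with all entries equal to $1/n$.

A \emph{permutant measure} is a function $\mu\colon\Aut(X)\to\R$ such that $\mu(ghg^{-1})=\mu(h)$ for all $g\in G$ and $h\in\Aut(X)$. We set
\[
F_\mu:=\sum_h\mu(h)P(h),\qquad \|\mu\|:=\sum_h|\mu(h)|,\qquad (\mu*\nu)(f):=\sum_{hh'=f}\mu(h)\nu(h').
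\]
The permutant measures form an algebra $\PMe(G)$ under $*$, whose unit is the point mass $\iota$ at $\id_X$. We have $F_\mu\in\Lin(G)$, $F_{\mu*\nu}=F_\mu F_\nu$, $\|F_\mu\|\le\|\mu\|$ and $\|\mu*\nu\|\le\|\mu\|\|\nu\|$. The total mass of $\mu$ is $\varepsilon(F_\mu)$. Theorem~1 of \cite{BBBFQ} states that every $F\in\Lin(G)$ equals $F_\mu$ for some $\mu\in\PMe(G)$ with $\|\mu\|=\|F\|$.

\subsection{Coherent selections}

\begin{defn}
A \emph{coherent selection} assigns to each linear GENEO $F$ a permutant measure $s(F)$ with $F_{s(F)}=F$, in such a way that
\[
s(tF+(1-t)F')=ts(F)+(1-t)s(F'),\qquad s(FF')=s(F)*s(F')
\]
for all linear GENEOs $F,F'$ and all $t\in[0,1]$. Its \emph{cost} is $\sup_F\|s(F)\|$. The infimum of the costs of all coherent selections is denoted by $\kappa(G)$.
\end{defn}

Clearly $\kappa(G)\ge1$.

\begin{rem}
Convex combinations alone can be respected at cost $1$. It is enough to represent each $A_O$ by a measure of norm $1$, using \cite{BBBFQ}, and to extend linearly.
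\end{rem}

A \emph{splitting} of a subalgebra $\mathcal A\subseteq\Lin(G)$ is a linear map $s\colon\mathcal A\to\PMe(G)$ such that $F_{s(F)}=F$ and $s(FF')=s(F)*s(F')$. Its norm is $\|s\|:=\max_{\|F\|\le1}\|s(F)\|$. We do not require that $s(\id)=\iota$.

\begin{lem}\label{lem:linear}
$\kappa(G)$ is the infimum of the norms of the splittings of $\Lin(G)$.
\end{lem}

\begin{proof}
A splitting restricts to a coherent selection. Conversely, a coherent selection $s$ is affine on the unit ball of $\Lin(G)$. Hence $s(F)=z+s_0(F)$, where $z=s(0)$ and $s_0$ is linear. Since $z*s(F)=s(F)*z=z$ and $F_z=0$, the map $s_0$ is a splitting. The equality $s_0(F)=\frac12(s(F)-s(-F))$ shows that $\|s_0\|$ is at most the cost of $s$.
\end{proof}

\subsection{Twin constituents}

We call a $G$-invariant subspace $V\subseteq\R^X$ a \emph{simple constituent} if it is absolutely irreducible and has multiplicity one in $\R^X$. Let $d$ be its dimension and $\Pi\in\Lin(G)$ the orthogonal projection onto it. By Schur's lemma, every linear GEO commutes with $\Pi$ and acts on $V$ as a real scalar. The diagonal entries of $\Pi$ equal $d/n$. Therefore the vectors $\psi_x:=\sqrt{n/d}\,\Pi\one_x$ have length $1$, and the Cauchy--Schwarz inequality gives $\|\Pi\|\le\sqrt d$. We set
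\[
\omega(x,y):=\langle\psi_x,\psi_y\rangle,\qquad
\theta(h):=\frac1d\tr(\Pi P(h))=\E_{x\in X}\,\omega(x,h(x)).
\]
Both functions take values in $[-1,1]$, and $\omega$ is called the \emph{zonal function} of $V$. When $V$ carries an index, so do $d$, $\Pi$, $\omega$ and $\theta$.

If all linear GEOs are symmetric matrices, they commute and can be simultaneously diagonalized. In this case $\R^X$ is a direct sum of simple constituents, whose projections form a basis of $\Lin(G)$.

\begin{defn}
Two distinct simple constituents $V_1,V_2$ are \emph{twins} if $\omega_1(x,y)=\omega_2(x,y)$ whenever one of these two numbers is $\pm1$. Their \emph{gap} is the largest $\delta\in(0,1]$ such that all values of $|\omega_1|$ and $|\omega_2|$ other than $1$ are at most $1-\delta$.
\end{defn}

The space of constant functions has $\omega\equiv1$, and hence has no twin.

\begin{lem}\label{lem:twins}
If $V_1,V_2$ are twins with gap $\delta$, then for every $h\in\Aut(X)$
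\[
|\theta_1(h)-\theta_2(h)|\le\frac2\delta\Bigl(1-\max\{|\theta_1(h)|,|\theta_2(h)|\}\Bigr).
\]
\end{lem}

\begin{proof}
Let $p$ be the proportion of points $x$ with $|\omega_1(x,h(x))|<1$. These are also the points with $|\omega_2(x,h(x))|<1$, and at the other points the two values agree. Hence $|\theta_1(h)-\theta_2(h)|\le2p$, while $|\theta_1(h)|$ and $|\theta_2(h)|$ are at most $1-\delta p$.
\end{proof}

\section{Construction of coherent selections}\label{sec:upper}

We first determine when coherence costs nothing. Recall that a subgroup of $\Aut(X)$ is \emph{regular} if it is transitive and has order $n$.

\begin{thm}\label{thm:one}
Let $G$ be transitive. Then $\kappa(G)=1$ if and only if $G$ normalizes a regular subgroup $R\subseteq\Aut(X)$ such that every linear GEO is a linear combination of the matrices $P(r)$, $r\in R$.
\end{thm}

\begin{proof}
Assume that $R$ exists. The matrices $P(r)$ have disjoint supports. So each $F\in\Lin(G)$ is represented by exactly one measure $s(F)$ supported on $R$, and $\|s(F)\|=\|F\|$. Uniqueness implies that $s(F)$ is invariant under conjugation by $G$, and that $s$ is linear and multiplicative.

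Conversely, let $\kappa(G)=1$. By Lemma~\ref{lem:linear} and compactness, there is a splitting $s$ of norm $1$. Each $s(A_O)$ has total mass $1$ and norm at most $1$, so it is a probability measure. In particular $s(\id)=\iota$, because no other probability measure represents the identity. It follows that
\[
\nu:=s(J)=\sum_O\frac{|O|}{n^2}\,s(A_O)
\]
is a probability measure with $\nu*\nu=\nu$ and $\nu(\id_X)\ge1/n$.

An idempotent probability measure on a finite group is uniform on a subgroup \cite{KI}. Let $R$ be this subgroup for $\nu$. Then $|R|\le n$, and $R$ is transitive because $F_\nu=J$. Hence $R$ is regular. It is normalized by $G$ because $\nu\in\PMe(G)$. Finally, $R$ contains the support of every $s(A_O)$, which proves the assertion on linear combinations.
\end{proof}

\begin{rem}
The condition in Theorem~\ref{thm:one} makes $\Lin(G)$ a Schur ring over $R$ in the sense of \cite{Wi}. It holds whenever $G$ has a regular normal subgroup $T$, since we can take as $R$ the centralizer of $T$ in $\Aut(X)$.
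\end{rem}

Suppose now that $G$ preserves a partition of $X$ into blocks. We call a linear GEO \emph{local} if its matrix is block diagonal with respect to this partition.

\begin{thm}\label{thm:upper}
Let $G$ be transitive and preserve a partition into blocks of size $m\ge2$. Then the algebra of local GEOs has a splitting of norm at most $\sqrt{(m-1)n}$. In particular, $\kappa(G)\le n$ for every transitive group $G$.
\end{thm}

\begin{proof}
Let $X_1,\dots,X_N$ be the blocks and $K:=\prod_j\Aut(X_j)$. Let $W_j$ be the space of functions supported on $X_j$ with sum zero, and $W:=\bigoplus_jW_j$. The $W_j$ are non-trivial, absolutely irreducible and pairwise non-isomorphic $K$-modules of dimension $m-1$. A local GEO $F$ preserves each $W_j$ and acts as $\varepsilon(F)$ on $W^\perp$. We set
\[
s(F)(h):=\frac1{|K|}\Bigl(\varepsilon(F)+(m-1)\tr\bigl(FP(h)^{-1}|_W\bigr)\Bigr)\qquad\text{for }h\in K,
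\]
and $s(F)(h):=0$ for $h\notin K$. This is a permutant measure, because $G$ normalizes $K$, preserves $W$ and commutes with $F$.

By Fourier inversion on $K$, the measure $s(F)$ acts as $\varepsilon(F)$ on the trivial module, as $F|_{W_j}$ on $W_j$, and as zero on all other irreducible modules. Hence $s$ is a splitting. Writing $\|\cdot\|_{\mathrm{HS}}$ for the Hilbert--Schmidt norm, the Cauchy--Schwarz inequality and Plancherel's formula give
\[
\|s(F)\|^2\le\varepsilon(F)^2+(m-1)\|F|_W\|_{\mathrm{HS}}^2\le(m-1)\|F\|_{\mathrm{HS}}^2\le(m-1)n\|F\|^2.
\]
The last assertion follows by taking the partition with one block.
\end{proof}

Our main examples consist of many copies of one object. Let $L$ be a transitive group of permutations of a set $Y$ with $m\ge2$ elements, and let $N\ge2$. The \emph{wreath product} $L\wr S_N$ acts on $X=Y\times\{1,\dots,N\}$, so that $n=mN$. It is generated by $L^N$, acting independently on the blocks $X_j=Y\times\{j\}$, and by the permutations of the blocks. For $B\in\Lin(L)$ we denote by $\widetilde B$ the operator that applies $B$ in every block. These are exactly the local GEOs.

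\begin{lem}\label{lem:extend}
If $s$ is a splitting of the algebra of local GEOs for $L\wr S_N$, then $\kappa(L\wr S_N)\le\|s\|+2$.
\end{lem}

\begin{proof}
The pairs of points in different blocks form one orbit, so every linear GEO can be uniquely written as $F=\widetilde B+cJ$. In a row of $F$, the entries outside the diagonal block have absolute sum $|c|(N-1)/N$. The other entries have absolute sum at least $\|B\|-|c|/N$. Hence $|c|\le2\|F\|$ and $\|B\|\le\|F\|$.

Let $\nu$ be the uniform probability measure on $\Aut(X)$. We have $F_\nu=J$, $\nu*\nu=\nu$ and $\nu*s(\widetilde B)=s(\widetilde B)*\nu=\varepsilon(B)\nu$. Since also $J\widetilde B=\widetilde BJ=\varepsilon(B)J$, the map $\widetilde B+cJ\mapsto s(\widetilde B)+c\nu$ is a splitting. Its norm is at most $\|s\|+2$.
\end{proof}

\section{A lower bound for idempotent permutant measures}\label{sec:main}

The next result shows that the order $\sqrt n$ in Theorem~\ref{thm:upper} cannot be improved for blocks of bounded size.

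\begin{thm}\label{thm:main}
Let $L\subseteq\Aut(Y)$ be transitive, with $|Y|=m$, and assume that $L$ has twin constituents $V_1,V_2$ with gap $\delta$. Let $G=L\wr S_N$, with $N\ge2$. Then every $\mu\in\PMe(G)$ such that $\mu*\mu=\mu$ and $F_\mu=\widetilde\Pi_1$ satisfies
\[
\|\mu\|\ge\frac{\delta\sqrt N}{100}.
\]
Consequently, with $n=mN$,
\[
\frac{\delta}{100\sqrt{md_1}}\,\sqrt n\le\kappa(G)\le\sqrt{m-1}\,\sqrt n+2.
\]
\end{thm}

To prove this statement we need some notation and four lemmas. For $\alpha\in\{1,2\}$, let $V_{\alpha,j}$ be the copy of $V_\alpha$ supported on $X_j$, and $\Pi_{\alpha,j}$ the orthogonal projection onto it. Since $V_1$ and $V_2$ are non-trivial, the $L^N$-modules $V_{\alpha,j}$ are pairwise non-isomorphic. Hence $\bigoplus_jV_{1,j}$ and $\bigoplus_jV_{2,j}$ are simple constituents for $G$. Their zonal functions equal $\omega_1,\omega_2$ within each block and vanish between blocks, so they are twins with gap $\delta$. In this section $\theta_1,\theta_2$ refer to these two constituents:
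\[
\theta_\alpha(h)=\frac1N\sum_{j=1}^N\frac{\tr(\Pi_{\alpha,j}P(h))}{d_\alpha}.
\]

Fix a unit vector $v^\alpha\in V_\alpha$, and let $v^\alpha_j$ be its copy in $V_{\alpha,j}$. Given integers $a,b\ge0$ with $k:=a+b\le N$, choose a sequence $\alpha_1,\dots,\alpha_k$ with $a$ ones and $b$ twos. For $g$ uniformly distributed in $G$, the vectors $w_q:=P(g)v_q^{\alpha_q}$ are orthonormal. They lie in $k$ distinct random blocks, and each of them is moved within its block by an independent uniform element of $L$. For $h\in\Aut(X)$ we define
\[
\Theta_{a,b}(h):=\E_g\det\bigl(\langle P(h)w_q,w_p\rangle\bigr)_{p,q=1}^k,
\]
with $\Theta_{0,0}:=1$. The value does not depend on the order of the sequence $(\alpha_q)$. By Schur's lemma,
\begin{equation}\label{eq:schur}
\E_{f\in L}\,(P(f)v^\alpha)(P(f)v^\alpha)^{\mathsf T}=\frac{\Pi_\alpha}{d_\alpha}.
\end{equation}
In particular, $\Theta_{1,0}=\theta_1$ and $\Theta_{0,1}=\theta_2$. For $\mu\in\PMe(G)$ we set
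\[
\widehat\mu(a,b):=\sum_{h\in\Aut(X)}\mu(h)\Theta_{a,b}(h).
\]

\begin{lem}\label{lem:char}
For all $\mu,\nu\in\PMe(G)$ we have $\widehat{\mu*\nu}(a,b)=\widehat\mu(a,b)\,\widehat\nu(a,b)$.
\end{lem}

\begin{proof}
For $k=0$ the functional is the total mass. Let $k\ge1$. The group $\Aut(X)$ acts on the exterior power $\Lambda^k\R^X$, and as $L^N$-modules
\[
\Lambda^k\R^X\cong\bigoplus_{k_1+\dots+k_N=k}\Lambda^{k_1}\R^{X_1}\otimes\dots\otimes\Lambda^{k_N}\R^{X_N}.
\]
The submodule $T:=V_{\alpha_1,1}\wedge\dots\wedge V_{\alpha_k,k}$ is absolutely irreducible, and each of the first $k$ factors of $L^N$ acts on it non-trivially. A summand containing a copy of $T$ must therefore have $k_1,\dots,k_k\ge1$, so it is $\R^{X_1}\otimes\dots\otimes\R^{X_k}$. In this summand $T$ occurs once, because $V_1$ and $V_2$ have multiplicity one in $\R^Y$.

The operator $\sum_h\mu(h)\Lambda^kP(h)$ commutes with $G$, and hence acts on $T$ as a real scalar. It acts by the same scalar on each unit vector $w_1\wedge\dots\wedge w_k$, since this vector belongs to a $G$-translate of $T$. Taking the inner product with that vector and averaging over $g$, we see that the scalar is $\widehat\mu(a,b)$. Convolution of measures corresponds to composition of these operators, and the statement follows.
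\end{proof}

The next estimate is a determinantal analogue of the comparison between sampling with and without replacement (cf.\ \cite{DF}).

\begin{lem}\label{lem:step}
If $k=a+b\le N/2$, then at every $h\in\Aut(X)$
\[
|\Theta_{a+1,b}-\theta_1\Theta_{a,b}|\le\frac{4k}N,\qquad
|\Theta_{a,b+1}-\theta_2\Theta_{a,b}|\le\frac{4k}N.
\]
\end{lem}

\begin{proof}
By symmetry it suffices to prove the first inequality, and we can assume $k\ge1$. We condition on $w_1,\dots,w_k$ and call $I$ the set of indices of the blocks they occupy. Let $w:=P(g)v^1_{k+1}$ be the additional vector, and let $\E'$ denote the conditional average. By \eqref{eq:schur},
\begin{equation}\label{eq:cov}
\E'\,ww^{\mathsf T}=\frac1{d_1(N-k)}\sum_{j\notin I}\Pi_{1,j}.
\end{equation}
Set $M:=(\langle P(h)w_q,w_p\rangle)_{p,q\le k}$, $\xi_q:=\langle P(h)w_q,w\rangle$ and $\zeta_p:=\langle P(h)w,w_p\rangle$. The determinant of order $k+1$ equals
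\[
\langle P(h)w,w\rangle\det M-\xi^{\mathsf T}\adj(M)\,\zeta.
\]
The matrix $M$ is a compression of an orthogonal matrix, so its singular values are at most $1$. The same is then true of its adjugate $\adj(M)$, and $|\det M|\le1$.

By \eqref{eq:cov}, both $\E'\sum_q\xi_q^2$ and $\E'\sum_p\zeta_p^2$ are at most $k/(N-k)\le2k/N$. The Cauchy--Schwarz inequality yields $\E'|\xi^{\mathsf T}\adj(M)\zeta|\le2k/N$.

Again by \eqref{eq:cov}, $\E'\langle P(h)w,w\rangle$ is the mean of the numbers $\tr(\Pi_{1,j}P(h))/d_1\in[-1,1]$ over $j\notin I$. Their mean over all $j$ is $\theta_1(h)$, and the two means differ by at most $2k/N$. We conclude by adding the two errors and averaging over $w_1,\dots,w_k$.
\end{proof}

We can now show that the twins are almost indistinguishable in degrees of order $\sqrt N$.

\begin{lem}\label{lem:slow}
If $N\ge144$ and $\sqrt N\le a+b\le6\sqrt N$, then at every $h\in\Aut(X)$
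\[
|\Theta_{a+1,b}-\Theta_{a,b+1}|\le\frac{98}{\delta\sqrt N}.
\]
\end{lem}

\begin{proof}
Fix $h$, and set $k:=a+b\le N/2$ and $\tau:=\max\{|\theta_1|,|\theta_2|\}$. Applying Lemma~\ref{lem:step} repeatedly, starting from $\Theta_{0,0}=1$, we obtain
\[
|\Theta_{a,b}|\le\tau^k+\frac{4k}N(1+\tau+\dots+\tau^{k-1}).
\]
Since $(1-\tau)\tau^k\le1/k$, it follows that $(1-\tau)|\Theta_{a,b}|\le1/k+4k/N$. By Lemmas~\ref{lem:step} and~\ref{lem:twins},
\[
|\Theta_{a+1,b}-\Theta_{a,b+1}|\le|\theta_1-\theta_2||\Theta_{a,b}|+\frac{8k}N
\le\frac2\delta\Bigl(\frac1k+\frac{8k}N\Bigr)\le\frac{98}{\delta\sqrt N}.\qedhere
\]
\end{proof}

The last lemma provides a bounded combination of the functions $\Theta_{k,0}$ with large coefficients.

\begin{lem}\label{lem:test}
Let $N\ge4$, $t:=1/\sqrt N$, and let $\ell$ be an integer with $0\le\ell\le\sqrt N$. Then for every $h\in\Aut(X)$
\[
\Biggl|\sum_{p=0}^{N-\ell}\binom{N-\ell}{p}(\ii t)^p\,\Theta_{\ell+p,0}(h)\Biggr|\le7.
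\]
The same holds with $\Theta_{0,\ell+p}$ in place of $\Theta_{\ell+p,0}$.
\end{lem}

\begin{proof}
Take $w_q:=P(g)v_q^1$ for $1\le q\le N$, and let $C$ be the real $N\times N$ matrix $(\langle P(h)w_q,w_p\rangle)$. Its eigenvalues $\lambda_1,\dots,\lambda_N$ have modulus at most $1$. Their $k$-th elementary symmetric function $\sigma_k$ is the sum of the principal minors of $C$ of order $k$. Hence $\E_g\,\sigma_k=\binom Nk\Theta_{k,0}(h)$. Consider the identity
\begin{equation}\label{eq:sym}
\binom N\ell^{-1}\sum_{|I|=\ell}\ \prod_{j\in I}\lambda_j\prod_{j\notin I}(1+\ii t\lambda_j)
=\binom N\ell^{-1}\sum_{p=0}^{N-\ell}\binom{\ell+p}{\ell}(\ii t)^p\sigma_{\ell+p},
\end{equation}
where $I$ ranges over subsets of $\{1,\dots,N\}$. Since $\binom{\ell+p}\ell\binom N{\ell+p}=\binom N\ell\binom{N-\ell}p$, the average over $g$ of the right-hand side is the sum in the statement.

Because $C$ is real, its eigenvalues are closed under complex conjugation, with multiplicities. Thus
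\[
\Bigl|\prod_{j=1}^N(1+\ii t\lambda_j)\Bigr|^2=\prod_{j=1}^N(1+t^2\lambda_j^2)\le(1+1/N)^N<3.
\]
Every factor $1+\ii t\lambda_j$ has modulus at least $1-t$. Therefore each product on the left-hand side of \eqref{eq:sym} has modulus at most
\[
\sqrt3\,(1-t)^{-\ell}\le\sqrt3\,(1-t)^{-1/t}\le4\sqrt3<7,
\]
where we used $t\le1/2$. The proof for $\Theta_{0,\ell+p}$ is identical.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume by contradiction that $\|\mu\|<\delta\sqrt N/100$. Since $\|\mu\|\ge\|\widetilde\Pi_1\|\ge1$, we have $\sqrt N>100$. By Lemma~\ref{lem:char}, every $\widehat\mu(a,b)$ is $0$ or $1$. We set
\[
\gamma_k:=\widehat\mu(k,0)-\widehat\mu(0,k)\in\{-1,0,1\}.
\]
The equality $F_\mu=\widetilde\Pi_1$ gives $\widehat\mu(1,0)=1$ and $\widehat\mu(0,1)=0$, so $\gamma_1=1$.

Let $k$ be an integer in $[\sqrt N,6\sqrt N]$. For $a+b=k$, Lemma~\ref{lem:slow} shows that the integers $\widehat\mu(a+1,b)$ and $\widehat\mu(a,b+1)$ differ by less than $1$, so they are equal. Letting $a$ run from $0$ to $k$, we obtain $\gamma_{k+1}=0$.

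Let $\ell$ be the largest integer in $[0,6\sqrt N]$ with $\gamma_{\ell+1}\ne0$. It exists because $\gamma_1=1$, and we have just seen that $\ell<\sqrt N$. With $t=1/\sqrt N$, set
\[
S:=\sum_{p=0}^{N-\ell}\binom{N-\ell}p(\ii t)^p\gamma_{\ell+p}.
\]
Lemma~\ref{lem:test} gives $|S|\le14\|\mu\|$.

On the other hand, the term with $p=0$ is real. The term with $p=1$ is purely imaginary, of modulus $(N-\ell)t\ge\sqrt N-1$. By the choice of $\ell$, a non-zero term with $p\ge2$ has $\ell+p-1>6\sqrt N$, and hence $p>5\sqrt N>500$. Its modulus is at most $(3\sqrt N/p)^p\le(3/5)^p$, so all these terms together contribute less than $1$. It follows that $|S|\ge\sqrt N-2$, and
\[
\|\mu\|\ge\frac{\sqrt N-2}{14}>\frac{\sqrt N}{100},
\]
against our assumption.

If $s$ is a splitting of $\Lin(G)$, then $s(\widetilde\Pi_1)$ is idempotent and $\|s(\widetilde\Pi_1)\|\le\sqrt{d_1}\,\|s\|$. Together with Lemma~\ref{lem:linear}, this proves the lower bound for $\kappa(G)$. The upper bound follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:extend}.
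\end{proof}

\begin{ex}\label{ex:polygon}
Let $L=D_m$ be the dihedral group acting on $Y=\Z_m$, with $m\ge3$. Its simple constituents are the spaces of harmonics of frequency $q$, for $0\le q\le m/2$. Their zonal functions are $\cos(2\pi q(y-y')/m)$. If $m\notin\{3,4,6\}$, there is a frequency $q\ne1$ coprime to $m$. For both frequencies $1$ and $q$, the zonal function equals $1$ exactly when $y=y'$, and $-1$ exactly when $m$ is even and $y-y'=m/2$. So these constituents are twins, and for fixed $m$ the cost $\kappa(D_m\wr S_N)$ has order $\sqrt n$.

For $m=5$ we have $d_1=2$ and $\delta=1-\cos(\pi/5)>0.19$. This gives the bounds stated in the Introduction.
\end{ex}

\begin{ex}
Let $L$ be the rotation group of the icosahedron, acting on its $12$ vertices. The zonal functions of its two three-dimensional constituents take the values $(1,\pm1/\sqrt5,\mp1/\sqrt5,-1)$ at graph distances $0,1,2,3$. These constituents are twins, so $\kappa(L\wr S_N)$ again has order $\sqrt n$.
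\end{ex}

\begin{rem}
Exact idempotence is not essential. Suppose that $\mu\in\PMe(G)$, $F_\mu=\widetilde\Pi_1$ and $\|\mu*\mu-\mu\|\le3/16$. The binomial series defines $\beta:=(\iota+4(\mu*\mu-\mu))^{-1/2}\in\PMe(G)$, with $\|\beta\|\le2$ and $F_\beta=\id$. Then $\mu':=\iota/2+(\mu-\iota/2)*\beta$ is idempotent and $F_{\mu'}=\widetilde\Pi_1$. Theorem~\ref{thm:main} gives $2\|\mu\|+3/2\ge\|\mu'\|\ge\delta\sqrt N/100$.
\end{rem}

\section{How the cost depends on the shape of the blocks}\label{sec:blocks}

For the following class of blocks, twins are the only obstruction. By Theorem~\ref{thm:one}, a single block in this class has $\kappa(L)=1$.

\begin{thm}\label{thm:dich}
Let $L\subseteq\Aut(Y)$ be transitive. Assume that all operators in $\Lin(L)$ are symmetric, and that they lie in the span of $P(R)$ for an abelian regular group $R\subseteq\Aut(Y)$ normalized by $L$. Set $\rho:=\dim\Lin(L)$.
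\begin{enumerate}
\item If $L$ has twin constituents, then $\kappa(L\wr S_N)$ has order exactly $\sqrt N$ as $N\to\infty$.
\item Otherwise, $\kappa(L\wr S_N)\le\rho\,2^\rho+2$ for every $N\ge2$.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Theorem~\ref{thm:main}. For the second, let $V_1,\dots,V_\rho$ be the simple constituents of $\R^Y$. Each $\Pi_j$ commutes with $P(R)$, since $R$ is abelian. Hence, for $r\in R$, the number $\omega_j(y,r(y))$ does not depend on $y$ and equals
\[
\chi_j(r):=\tr(P(r)|_{V_j})/d_j.
\]
We have $\chi_j(r)=\pm1$ exactly when $P(r)$ acts on $V_j$ as $\pm\id$. So the elements with $\chi_j(r)=\pm1$ form a subgroup $H_j$, on which $\chi_j$ is a homomorphism. Both $H_j$ and $\chi_j$ are invariant under conjugation by $L$.

Let $K_j\subseteq R^N$ be the group of all $(r_1,\dots,r_N)\in H_j^N$ with $\chi_j(r_1)=\dots=\chi_j(r_N)$. Let $\nu_j$ take the value $\chi_j(r_1)/|K_j|$ on $K_j$ and vanish elsewhere. The $\nu_j$ are commuting idempotents of norm $1$ in $\PMe(L\wr S_N)$. Each coordinate projection maps $K_j$ onto $H_j$, so $F_{\nu_j}=\widetilde Q_j$, where
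\[
Q_j:=\E_{r\in H_j}\,\chi_j(r)P(r).
\]
The idempotent $Q_j\in\Lin(L)$ acts on $V_i$ as the scalar $\E_{r\in H_j}\chi_j(r)\chi_i(r)\in\{0,1\}$. This scalar is $1$ exactly when $\chi_i=\chi_j$ on $H_j$. Let $I_i$ be the set of indices $j$ for which this happens, and note that $i\in I_i$.

If $I_i=I_j$ with $i\ne j$, then $\chi_i=\chi_j$ on $H_i\cup H_j$, which means that $V_i$ and $V_j$ are twins. Hence the sets $I_i$ are distinct. The convolution products
\[
\mu_i:=\prod_{j\in I_i}\nu_j\ *\prod_{j\notin I_i}(\iota-\nu_j)
\]
are therefore idempotents with $\mu_i*\mu_j=0$ for $i\ne j$, $F_{\mu_i}=\widetilde\Pi_i$ and $\|\mu_i\|\le2^\rho$. Thus $\sum c_i\widetilde\Pi_i\mapsto\sum c_i\mu_i$ is a splitting of the algebra of local GEOs. The $c_i$ are eigenvalues of the operator, so their moduli do not exceed its norm, and the splitting has norm at most $\rho\,2^\rho$. Lemma~\ref{lem:extend} concludes the proof.
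\end{proof}

\begin{ex}
Theorem~\ref{thm:dich} applies to $D_m$, with $R$ the group of rotations. It also applies to the rotation group of the cube acting on its eight vertices, considered in \cite{BBBFQ}, with $R$ generated by the three coordinate reflections. Listed by graph distance, the non-constant zonal functions in four cases are
\[
\begin{array}{ll}
\text{triangle:}&(1,-\frac12);\\[2pt]
\text{square:}&(1,0,-1),\ (1,-1,1);\\[2pt]
\text{hexagon:}&(1,\frac12,-\frac12,-1),\ (1,-\frac12,-\frac12,1),\ (1,-1,1,-1);\\[2pt]
\text{cube:}&(1,\frac13,-\frac13,-1),\ (1,-\frac13,-\frac13,1),\ (1,-1,1,-1).
\end{array}
\]
None of these lists contains twins, so the cost is bounded independently of the number of copies. Together with Example~\ref{ex:polygon}, this shows that for $m\ge3$
\[
\sup_N\kappa(D_m\wr S_N)<\infty\iff m\in\{3,4,6\}.
\]
\end{ex}

\section{A lower bound for quasirandom groups}\label{sec:quasi}

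The obstruction also occurs for domains that have no blocks. In this section $\log$ is the natural logarithm.

\begin{thm}\label{thm:quasi}
Let $G$ be transitive and have twin constituents $V_1,V_2$ with gap $\delta$. Assume that every non-trivial complex irreducible representation of $G$ has dimension at least $D\ge2$. Then every $\mu\in\PMe(G)$ such that $\mu*\mu=\mu$ and $F_\mu=\Pi_1$ satisfies
\[
\|\mu\|^2\ge\frac{\delta\sqrt D}{48\log D}.
\]
\end{thm}

We set $\eta:=D^{-1/2}$ and use the convolution inequality of Gowers \cite{Go} and of Babai, Nikolov and Pyber \cite{BNP}. It states that, for real functions $A,B$ of mean zero on such a group $G$,
\begin{equation}\label{eq:bnp}
\Bigl(\E_g\bigl|\E_fA(gf)B(f)\bigr|^2\Bigr)^{1/2}\le\eta\,(\E|A|^2)^{1/2}(\E|B|^2)^{1/2}.
\end{equation}
The inequality remains true for functions with values in a Euclidean space, with the inner product in place of the product. This follows by summing over the coordinates and applying the Minkowski and Cauchy--Schwarz inequalities.

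\begin{lem}\label{lem:var}
Under the assumptions of Theorem~\ref{thm:quasi}, for $\alpha\in\{1,2\}$ and all $h,h'\in\Aut(X)$,
\[
\E_{g\in G}\bigl|\theta_\alpha(hgh'g^{-1})-\theta_\alpha(h)\theta_\alpha(h')\bigr|\le\eta.
\]
\end{lem}

\begin{proof}
We omit the index $\alpha$. Fix $x_0\in X$, and for $f\in G$ consider the unit vectors $A(f):=\psi_{f^{-1}hf(x_0)}$ and $B(f):=\psi_{f^{-1}h'^{-1}f(x_0)}$. For fixed $g$ and uniform $f$, the point $gh'^{-1}f(x_0)$ is uniform in $X$. Since $\omega$ is invariant under $(gf)^{-1}$,
\[
\theta(hgh'g^{-1})=\E_f\,\omega\bigl(gh'^{-1}f(x_0),hgf(x_0)\bigr)=\E_f\langle B(f),A(gf)\rangle.
\]
The linear GEO $\E_fP(f^{-1}hf)$ commutes with $\Pi$ and acts on $V$ as a scalar. By taking traces, this scalar is $\theta(h)$. Hence $\E A=\theta(h)\psi_{x_0}$, and similarly $\E B=\theta(h'^{-1})\psi_{x_0}=\theta(h')\psi_{x_0}$. The statement follows by applying \eqref{eq:bnp} to $A-\E A$ and $B-\E B$.
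\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quasi}]
Set $k:=3\delta^{-1}\log D>2$ and $\vartheta(h):=(\theta_1(h),\theta_2(h))$. Throughout the proof, $\{\alpha,\beta\}=\{1,2\}$. Every $z$ in the image of $\vartheta$ has the following property:
\begin{equation}\label{eq:small}
\text{if }|z_\beta|\le\tfrac12\text{ or }z_1z_2\le0,\text{ then }|z_\alpha|^k\le\eta.
\end{equation}
Indeed, in both cases Lemma~\ref{lem:twins} gives $|z_\alpha|-\frac12\le|z_1-z_2|\le\frac2\delta(1-|z_\alpha|)$. Hence $|z_\alpha|\le1-\delta/6$, and $|z_\alpha|^k\le\exp(-k\delta/6)=\eta$.

Let $\Gamma$ be the path $([1,k]\times\{0\})\cup(\{k\}\times[0,k])$. For $(a,b)\in\Gamma$ and $z\in[-1,1]^2$ we define
\[
f^\alpha_{a,b}(z):=\sgn(z_\alpha)|z_\alpha|^a|z_\beta|^b,\qquad
I^\alpha(a,b):=\sum_h\mu(h)f^\alpha_{a,b}(\vartheta(h)),
\]
with $0^0:=1$. Each $f^\alpha_{a,b}$ is multiplicative for the coordinatewise product. Moreover, $I^1(1,0)=1$ and $I^2(1,0)=0$.

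We claim that, for $z$ in the image of $\vartheta$ and any $z'\in[-1,1]^2$,
\begin{equation}\label{eq:lip}
|f^\alpha_{a,b}(z)-f^\alpha_{a,b}(z')|\le k|z_1-z_1'|+k|z_2-z_2'|+\eta.
\end{equation}
The left-hand side is at most $k|z_\alpha-z'_\alpha|+|z_\alpha|^a\bigl||z_\beta|^b-|z'_\beta|^b\bigr|$. The second summand vanishes if $b=0$, and is at most $k|z_\beta-z'_\beta|$ if $b\ge1$. Let $0<b<1$, so that $a=k$. If $|z_\beta|\le\frac12$, the second summand is at most $\eta$ by \eqref{eq:small}. If $|z_\beta|>\frac12$, it is at most $2|z_\beta-z'_\beta|$, by the inequality $|1-x^b|\le|1-x|$ with $x=|z'_\beta/z_\beta|$. This proves \eqref{eq:lip}.

Since $\mu$ is idempotent and invariant under conjugation,
\[
I^\alpha(a,b)=\sum_{h,h'}\mu(h)\mu(h')\,\E_gf^\alpha_{a,b}\bigl(\vartheta(hgh'g^{-1})\bigr).
\]
Replacing $\vartheta(hgh'g^{-1})$ with the coordinatewise product $\vartheta(h)\vartheta(h')$ turns the right-hand side into $I^\alpha(a,b)^2$. By \eqref{eq:lip} and Lemma~\ref{lem:var},
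\[
|I^\alpha(a,b)-I^\alpha(a,b)^2|\le(2k+1)\eta\|\mu\|^2\le3k\eta\|\mu\|^2.
\]

Assume by contradiction that $\|\mu\|^2<1/(16k\eta)$. Then $I^1$ and $I^2$ take no value in $[\frac14,\frac34]$. Also $\eta\|\mu\|<\frac1{32}$, because $\|\mu\|\ge1$. Each $I^\alpha$ is continuous along $\Gamma$, except for a possible jump at $(k,0)$ caused by the permutations with $\theta_\beta(h)=0$. By \eqref{eq:small}, this jump is at most $\eta\|\mu\|$. It follows that $I^1(k,k)>\frac34$ and $I^2(k,k)<\frac14$.

However, $f^1_{k,k}$ and $f^2_{k,k}$ differ only where $z_1z_2<0$. So \eqref{eq:small} gives $|I^1(k,k)-I^2(k,k)|\le2\eta\|\mu\|<\frac12$, a contradiction. Therefore $\|\mu\|^2\ge1/(16k\eta)$, as stated.
\end{proof}

\begin{ex}
Let $X$ be the set of edges of the complete graph on $r\ge6$ vertices, and let $G=S_r$ act by relabeling the vertices. The signals are edge-weighted graphs, and the action is primitive. The alternating group $A_r$ has the same three orbits on $X\times X$ as $S_r$, formed by the equal, adjacent and disjoint pairs of edges. Its non-trivial irreducible representations have dimension at least $D=r-1$.

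The line graph of the complete graph has eigenvalues $2(r-2)$, $r-4$ and $-2$, the second with multiplicity $r-1$. Accordingly, the non-constant zonal functions take the following values on the three orbits:
\[
\omega_1=\Bigl(1,\ \frac{r-4}{2(r-2)},\ -\frac2{r-2}\Bigr),\qquad
\omega_2=\Bigl(1,\ -\frac1{r-2},\ \frac2{(r-2)(r-3)}\Bigr).
\]
Thus $V_1,V_2$ are twins with gap at least $\frac12$, and $\|\Pi_1\|=\frac2r(2r-6)<4$. Since $\PMe(S_r)\subseteq\PMe(A_r)$, Theorem~\ref{thm:quasi} applies to $s(\Pi_1)$ for every splitting $s$ of $\Lin(G)$. We obtain
\[
\kappa(G)\ge\frac{(r-1)^{1/4}}{40\sqrt{\log r}}.
\]
\end{ex}

\section{Discussion}\label{sec:disc}

For a transitive action on a finite set, permutant measures represent each linear GENEO with no loss of norm, and they can be selected linearly. We have shown that respecting chaining as well is free only in the situation of Theorem~\ref{thm:one}. In general it can cost a factor of order $\sqrt n$, and for local operators on blocks of bounded size this is the exact worst-case order.

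Two gaps remain. Over all transitive groups on at most $n$ points, the largest value of $\kappa$ lies between a constant multiple of $\sqrt n$ and $n$. By Theorem~\ref{thm:upper}, a better lower bound would have to use operators that are not local on blocks of bounded size. Moreover, we do not claim that the exponent in Theorem~\ref{thm:quasi} is sharp, and the order of $\kappa$ for edge-weighted graphs remains to be determined.

\begin{thebibliography}{99}

\bibitem{AFH} A. Ada, O. Fawzi, H. Hatami: Spectral norm of symmetric functions. In: APPROX--RANDOM 2012. arXiv:1205.5282.

\bibitem{AFF} F. Ahmad, M. Ferri, P. Frosini: Generalized permutants and graph GENEOs. arXiv:2206.14798 (2022).

\bibitem{BNP} L. Babai, N. Nikolov, L. Pyber: Product growth and mixing in finite groups. In: Proc. 19th ACM--SIAM Symposium on Discrete Algorithms, 248--257 (2008).

\bibitem{BFGQ} M.G. Bergomi, P. Frosini, D. Giorgi, N. Quercioli: Towards a topological--geometrical theory of group equivariant non-expansive operators for data analysis and machine learning. Nature Machine Intelligence \textbf{1}, 423--433 (2019).

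\bibitem{BBBFQ} G. Bocchi, S. Botteghi, M. Brasini, P. Frosini, N. Quercioli: On the finite representation of linear group equivariant operators via permutant measures. Ann. Math. Artif. Intell. \textbf{91} (2023). arXiv:2008.06340.

\bibitem{Co} P.J. Cohen: On a conjecture of Littlewood and idempotent measures. Amer. J. Math. \textbf{82}, 191--212 (1960).

\bibitem{CFQ} F. Conti, P. Frosini, N. Quercioli: An algebraic representation theorem for linear GENEOs in machine learning. arXiv:2601.03910 (2026).

\bibitem{DF} P. Diaconis, D. Freedman: Finite exchangeable sequences. Ann. Probab. \textbf{8}, 745--764 (1980).

\bibitem{Go} W.T. Gowers: Quasirandom groups. Combin. Probab. Comput. \textbf{17}, 363--387 (2008).

\bibitem{GS} B. Green, T. Sanders: A quantitative version of the idempotent theorem in harmonic analysis. Ann. of Math. \textbf{168}, 1025--1054 (2008).

\bibitem{KI} Y. Kawada, K. It\^o: On the probability distribution on a compact group. I. Proc. Phys.-Math. Soc. Japan \textbf{22}, 977--998 (1940).

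\bibitem{Wi} H. Wielandt: Finite Permutation Groups. Academic Press, New York (1964).

\end{thebibliography}

\end{document}
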